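# A TIGHT WORST-CASE Θ(n log n) BOUND FOR RANDOMIZED DECISION TREES PROJECTING A VECTOR ON A NETWORK POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Projection on the intersection of one hyperplane and $R^n_+$ takes $O(n)$ comparisons. We show that this fails for the conservation equations of a network, and we determine the correct order. For some networks with $n$ arcs, every bounded-error randomized algebraic decision tree of fixed degree needs $\Omega(n\log n)$ tests to decide whether one coordinate of the projection is positive. Conversely, for every fixed totally unimodular system $Ax=b,\ x\ge0$, a zero-error randomized linear decision tree finds the projection with $O(n\log n)$ expected tests. This tree is non-uniform, and only its tests are counted. The upper bound also holds for linear objectives, and the lower bound holds for certain linear programs with $O(n)$ nonzero coefficients.*

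Keywords: Projection, network flows, decision trees, lower bounds.

## 1. INTRODUCTION

Let $X=\{x\in R^n\mid Ax=b,\ x\ge0\}$ be a fixed nonempty polyhedron, where $A$ has $k$ rows. We ask how many comparisons are needed to project a vector $\bar x\in R^n$ on $X$.

For $k=1$, Maculan, Minoux and Plateau [11] gave an $O(n)$ algorithm, intended for subgradient methods, which project many vectors on the same set. Linear time is also possible for each fixed $k$ [13]. It is natural to hope that it remains possible when the equations are numerous but sparse. The basic case is a network, with one equation per node and $2n$ nonzero coefficients in all. Polynomial [14] and strongly polynomial [18] algorithms are known for this case, and the latter result has been extended to matrices with small integer entries [4].

Once the hyperplane is fixed, every comparison in [11] tests the sign of an affine function of $\bar x$. The same holds for the usual breakpoint searches and pivoting methods. We count such tests, and for the lower bounds we allow polynomial tests of any fixed degree. We prove the following.

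(i) For some networks with $n$ arcs, projection on the cone of nonnegative circulations needs $\Omega(n\log n)$ tests. This holds even with randomization, error probability $1/3$ and unlimited preprocessing of the network (theorem 1).

(ii) The same bound holds for minimizing a linear function over certain polytopes with $n$ variables and $O(n)$ nonzero coefficients (theorem 2).

(iii) For every fixed $A$ and $b$, projection and linear minimization can be done without error with $O(n\log(n\kappa))$ expected linear tests, where $\kappa$ is the circuit imbalance of $A$ (theorem 4). For networks $\kappa=1$, so (i) is tight. This is a bound on tests, and not on running time.

The classical lower bounds for decision trees are logarithms of numbers of connected components or of faces [3, 8, 19]. Such counts can be weak for optimization problems [7]. The hard instances below are described by fans with only $2^{O(n)}$ cones of all dimensions, so these counts give nothing superlinear. We show instead that a tree has to learn much of the order of the magnitudes of the primal and dual variables, although its answer does not depend on this order. Inputs with infinitesimally separated scales were used in [8], and a different game with a hidden order was analysed in [1]. Our network is built from an expander code [16] and a random bilinear form in the style of [5].

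As for upper bounds, the point location theorem of Hopkins, Kane, Lovett and Mahajan [10] gives $O(n^2\log^2n)$ tests for arbitrary $A$. From [10] we borrow the random reference scale and the idea of making the cost of a round proportional to its progress. We combine them with the fixing of variables by proximity [17, 18] and with sparse recovery [2].

Section 2 defines the model and proves a general lower bound principle. Section 3 constructs the hard polyhedra, and section 4 presents the algorithm. Section 5 lists what remains open.

## 2. DEFINITIONS AND RESULTS

### 2.1. Problem Formulation

The projection $x^*$ of $\bar x$ on $X$ is the solution of

$$(P):\quad\text{minimize }\tfrac12\|x-\bar x\|^2\quad\text{subject to }Ax=b,\ x\ge0.$$

Put $L=\ker A$. A vector $x$ solves $(P)$ if and only if, for some $w$,

$$Ax=b,\qquad x-\bar x-w\in L^\perp,\qquad x\ge0,\qquad w\ge0,\qquad x_jw_j=0\ \text{ for all }j.\tag{1}$$

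If the support $S$ of $x^*$ is known, then $x^*$ is the projection of $\bar x$ on $\{x\mid Ax=b,\ x_j=0\text{ for }j\notin S\}$. It is then a known affine function of $\bar x$, so it suffices to find $S$.

A *decision tree of degree $d$* branches three ways at each internal node, according to the sign of a polynomial of degree at most $d$ in the input. Its leaves carry the answers. The tree is *linear* if $d=1$. It may depend arbitrarily on $A$ and $b$. A *randomized tree* is a probability distribution on trees. Its *cost* is the supremum, over all inputs, of the expected number of tests.

An *elementary vector* of a subspace is a nonzero member whose support is minimal. The *circuit imbalance* $\kappa\ge1$ is the largest ratio $|h_i/h_j|$ between nonzero entries of an elementary vector $h$ of $L$ or of $L^\perp$. If $A$ is totally unimodular, then $\kappa=1$ (*see* [6]).

We write $\mathrm{wt}(v)$ for the number of nonzero entries of $v$, and $z^+,z^-\ge0$ for the positive and negative parts of $z$. Unmarked norms are Euclidean, logarithms are to base 2, and $n\ge2$.

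### 2.2. A Property of Spread Families

A family of $2m$ vectors $r_j^\sigma\in R^m$, with labels $(j,\sigma)\in\{1,\dots,m\}\times\{+,-\}$, is *$\delta$-spread* if every nonzero linear form is nonzero on at least $\delta m$ of its members. We associate with it the piecewise linear map

$$\varphi(z)=\sum_{j=1}^m\left(z_j^+r_j^++z_j^-r_j^-\right),\qquad z\in R^m.$$

PROPERTY 1: *Fix $\delta\in(0,1]$ and $d\ge1$, and consider a $\delta$-spread family. Suppose that a randomized tree of degree $d$, on input $\varphi(z)$, returns the sign of $z_1$ with probability at least $2/3$, for all $z$ near $0$ with $z_1\neq0$. Then its cost is $\Omega(m\log m)$, with constants depending only on $\delta$ and $d$.*

*Proof:* Let $m$ be large and put

$$\ell=\left\lfloor\frac{\delta m/4-1}{d}\right\rfloor,\qquad\alpha=(\delta/4)^d,\qquad R=\lfloor\alpha\ell/2\rfloor,\qquad\Delta=\left\lfloor\tfrac14R\log R\right\rfloor.$$

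Thus $\ell$ and $R$ are $\Theta(m)$, and $\Delta=\Theta(m\log m)$.

*The input.* Draw $\ell d$ labels $(j_i,\sigma_i)$ in succession, each uniformly among the labels whose index differs from 1 and from all earlier indices. Append a last label $(1,\sigma)$ with an independent random sign $\sigma$. Let $u_1,\dots,u_{\ell d+1}$ be the corresponding vectors. The input is

$$\sum_{i=1}^{\ell d+1}\varepsilon^{(d+1)^i}u_i.$$

It equals $\varphi(z)$ for a vector $z$ which tends to $0$ with $\varepsilon>0$ and whose first entry has sign $\sigma$.

At each of the $\ell d$ draws, at most $\delta m/2$ labels are excluded. Given the past, each label therefore has probability at most $1/m$. Moreover, a given nonzero linear form is nonzero on the next vector with probability at least $\delta/4$.

Cut these draws into consecutive *blocks* $\beta_1,\dots,\beta_\ell$ of length $d$. A polynomial *meets* a block if it is not identically zero on the linear span of the vectors of that block. We need two facts about a nonzero polynomial $f$ of degree at most $d$.

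(a) *Given the earlier blocks, $f$ meets the next block with probability at least $\alpha$.*

Take a nonzero homogeneous component of $f$, of degree $e$. The case $e=0$ is trivial. Otherwise let $F$ be the symmetric $e$-linear form of this component, and let $v_1,\dots,v_d$ be the vectors of the block. If $F(v_1,\dots,v_{i-1},\cdot,\dots,\cdot)\ne0$, a suitable choice of the last $e-i$ arguments leaves a nonzero linear form in the $i$-th argument. Hence $F(v_1,\dots,v_i,\cdot,\dots,\cdot)\neq0$ with conditional probability at least $\delta/4$. So $F(v_1,\dots,v_e)\ne0$ with probability at least $\alpha$, and in that case $f$ meets the block.

(b) *If $f$ meets $\beta_i$, then for small $\varepsilon$ its sign at the input depends only on $\beta_1,\dots,\beta_i$.*

The polynomial $f(\sum_at_au_a)$ has a nonzero term involving only $t_1,\dots,t_{id}$. The substitution $t_a=\varepsilon^{(d+1)^a}$ sends distinct monomials of degree at most $d$ to distinct powers of $\varepsilon$. Monomials in $t_1,\dots,t_{id}$ receive lower powers than monomials containing a later variable. The lowest term is therefore determined by the first $i$ blocks.

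*A tree which sees $\sigma$ makes many stops.* Fix a deterministic tree of depth at most $\Delta$, and remove its identically zero tests. For each outcome of the draws, consider the path followed for all sufficiently small $\varepsilon$.

For $1\le i\le\ell+1$, let $f_i$ be the first test on this path which meets none of $\beta_1,\dots,\beta_{i-1}$, if there is one. By (b) and induction along the path, the existence of $f_i$ and its node depend only on $\beta_1,\dots,\beta_{i-1}$. If $f_{\ell+1}$ does not exist, the answer does not depend on $\sigma$. If it exists, so do all the $f_i$.

Call $i\le\ell$ a *stop* if $f_i$ exists and meets $\beta_i$. By (a), given the earlier blocks, the event "$i$ is a stop or $f_i$ does not exist" has probability at least $\alpha$. Chernoff's bound gives

$$\Pr(f_{\ell+1}\text{ exists and there are fewer than }R\text{ stops})\le e^{-\alpha\ell/8}.\tag{2}$$

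*Many stops are unlikely.* Suppose there are at least $R$ stops. Let $i_1<\dots<i_R$ be the first ones, and put $g_a=f_{i_a}$. For $a<a'$, the test $g_a$ meets $\beta_{i_a}$ and $g_{a'}$ does not. The nodes of $g_1,\dots,g_R$ are thus distinct, and they occur in this order on the path.

There are at most $3^\Delta$ choices for the node of $g_R$, at most $2^\Delta$ for the set of the other nodes, and at most $2^\ell$ for the set of indices. Fix these choices. Let $\mathcal B$ be the set of all $(2m)^d$ sequences of $d$ labels. Then $\beta_{i_a}$ must belong to

$$\mathcal B_a=\{\beta\in\mathcal B\mid g_a\text{ meets }\beta,\text{ and none of }g_{a+1},\dots,g_R\text{ does}\}.$$

These $R$ sets are pairwise disjoint, so $\prod_a|\mathcal B_a|\le(|\mathcal B|/R)^R$. At most $|\mathcal B|^\ell R^{-R}$ sequences of blocks are therefore compatible with our choices. Each has probability at most $m^{-\ell d}$. Hence

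$$\Pr(\text{at least }R\text{ stops})\le6^\Delta\,2^{\ell(d+1)}R^{-R}=o(1).\tag{3}$$

By (2) and (3), the success probability of any deterministic tree of depth at most $\Delta$ tends, as $\varepsilon\to0$, to at most $1/2+o(1)$. The $o(1)$ term does not depend on the tree.

Finally, suppose that the randomized tree has cost at most $\Delta/12$, and truncate it at depth $\Delta$. By Markov's inequality it still succeeds with probability at least $7/12$ for every small $\varepsilon$. Letting $\varepsilon\to0$ and using bounded convergence, we obtain a contradiction for large $m$. □

## 3. THE Ω(n log n) LOWER BOUNDS

We now look for sparse problems whose optimality conditions produce a spread family. We start with a standard expansion property.

PROPERTY 2: *Let $\delta_0=2^{-11}$. For every $k$ there is a $0/1$ matrix $H$ with $k$ rows, $2k$ columns and at most 8 ones per column, with the following property. For every nonempty set $S$ of at most $\delta_0k$ columns, more than $|S|$ rows contain exactly one 1 in the columns of $S$.*

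*Proof:* Let each column pick 8 rows uniformly and independently, and put ones in the rows picked. Fix $S$ with $|S|=s$. Each of its $8s$ picks repeats an earlier one with conditional probability at most $8s/k$. If there are fewer than $3s$ repetitions, more than $2s$ rows are picked exactly once. The probability that some $S$ has at least $3s$ repetitions is at most

$$\sum_{1\le s\le\delta_0k}\left(\frac{2ek}{s}\right)^s2^{8s}\left(\frac{8s}{k}\right)^{3s}\le\sum_{s\ge1}4^{-s}<1.\quad\square$$

### 3.1. Projection on a Circulation Cone

Parallel arcs are allowed in what follows. The next property describes a network of unit resistors with a set $T$ of terminals. If current is injected at only a few terminals, then many terminals have nonzero potential.

PROPERTY 3: *For every large $k$ there are a strongly connected digraph with $O(k)$ arcs, on nodes $V\cup\{0\}$, and a set $T\subset V$ of $m\ge k$ nodes, with the following property. Let $B$ be the incidence matrix without the row of node $0$, and let $\Lambda=BB^\top$. If $u\in R^V$ is nonzero and $\Lambda u$ vanishes outside $T$, then*

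$$\mathrm{wt}(u_T)+\mathrm{wt}(\Lambda u)>m/10.\tag{4}$$

*Proof:* We first work over the field $F_2$. The kernel of $H$ has a dimension $m$ between $k$ and $2k$, and by property 2 its nonzero members have weight greater than $\delta_0k$. Let $H'$ consist of a maximal independent set of rows of $H$. Choose a set $T$ of $m$ columns such that the other columns of $H'$ form a nonsingular matrix. Let $\Gamma$ be the $2k\times m$ matrix whose columns span the kernel and whose rows in $T$ form the identity.

Define the random symmetric $2k\times2k$ matrix

$$D=\mathrm{diag}(\xi)+\sum_{i=1}^{8k/\delta_0^2}\zeta_i\left(e_{a_i}e_{b_i}^\top+e_{b_i}e_{a_i}^\top\right),$$

where the bits $\xi_j,\zeta_i$ and the indices $a_i,b_i$ are uniform and independent. It has $O(k)$ nonzero entries.

Let $v,v'$ be nonzero members of the kernel. If their supports intersect, the diagonal term makes $v^\top Dv'$ a uniform bit. If their supports are disjoint, this bit is uniform as soon as some $(a_i,b_i)$ lies in the product of the supports. In both cases

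$$0\le E\,(-1)^{v^\top Dv'}\le(1-\delta_0^2/4)^{8k/\delta_0^2}\le2^{-m}.$$

By Fourier inversion on $F_2^m$, we get $\Pr(\Gamma^\top D\Gamma y=y')\le2^{1-m}$ for all $y\ne0$ and all $y'$. By the entropy bound on binomial sums, at most $2^{0.6m}$ pairs $(y,y')$ have total weight at most $m/10$. For large $k$ we can therefore fix $D$ so that

$$\mathrm{wt}(y)+\mathrm{wt}(\Gamma^\top D\Gamma y)>m/10\quad\text{for all nonzero }y\in F_2^T.\tag{5}$$

Let $V$ index the rows of the symmetric matrix

$$\bar\Lambda=\begin{pmatrix}D&H'^\top\\H'&0\end{pmatrix}.$$

Join two distinct nodes of $V$ by one arc, in either direction, when the corresponding entry is 1. Join each node of $V$ to node $0$ by one arc in each direction. Add a third such arc when this is needed to make the degree of the node congruent to its diagonal entry modulo 2. This digraph is strongly connected, it has $O(k)$ arcs, and $\Lambda\equiv\bar\Lambda\pmod2$.

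Suppose that a real vector $u$ contradicts (4). The vanishing of the zero entries of $u_T$ and of $\Lambda u$ is a homogeneous rational linear system. We may thus take $u$ integral, with greatest common divisor 1. Its reduction $(v,\mu)$ modulo 2 is nonzero, and reduction does not increase weights. We have $H'v=0$, so $v=\Gamma y$ with $y=v_T$. Also, $Dv+H'^\top\mu$ vanishes outside $T$.

If $y=0$, then $H'^\top\mu$ vanishes outside $T$, which forces $\mu=0$. So $y\ne0$. Since $H'\Gamma=0$, we have

$$(Dv+H'^\top\mu)_T=\Gamma^\top(Dv+H'^\top\mu)=\Gamma^\top D\Gamma y,$$

which contradicts (5). □

THEOREM 1: *For every large $n$ there is a digraph with $n$ arcs whose cone $X$ of nonnegative circulations has the following property. For each fixed $d$, every randomized tree of degree $d$ which decides whether $x_1^*>0$, with probability at least $2/3$ for every $\bar x$, has cost $\Omega(n\log n)$.*

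*Proof:* Take the digraph of property 3. Since it is strongly connected, it has a circulation $f^0$ which is positive on every arc, and $\Lambda$ is positive definite. Add a new arc from each node of $T$ to node $0$, and number these arcs $1,\dots,m$. The conservation equations become $Ax=0$ with $A=(F\ \ B)$, where $F$ has the columns $e_j$, $j\in T$.

We can take $k=\Theta(n)$ so that there are at most $n$ arcs. A disjoint path then brings their number to $n$ without affecting the argument.

Put

$$M=I+F^\top\Lambda^{-1}F,\qquad r_j^+=Me_j,\qquad r_j^-=-e_j,$$

so that $\varphi(z)=Mz^+-z^-$. For the input $\bar x=(\varphi(z),f^0)$, define

$$y=\Lambda^{-1}Fz^+,\qquad x=(z^+,\ f^0-B^\top y),\qquad w=(z^-,\ 0).$$

Then $Ax=Fz^+-\Lambda y=0$ and $x-\bar x-w=-A^\top y$. For $z$ near $0$ we also have $x\ge0$. Thus (1) holds, and $x^*_1>0$ if and only if $z_1>0$.

It remains to check that the family is spread. The values of a nonzero linear form $h$ on the family are the entries of $Mh$ and of $-h$. The vector $u=\Lambda^{-1}Fh$ is nonzero, with $\Lambda u=Fh$ and $u_T=Mh-h$. By (4),

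$$m/10<\mathrm{wt}(Mh-h)+\mathrm{wt}(h)\le2\left(\mathrm{wt}(Mh)+\mathrm{wt}(h)\right).$$

So the family is $\frac1{20}$-spread. Fixing the second part of the input to $f^0$ does not raise the degree of a test, and property 1 applies. □

### 3.2. Sparse Linear Programs

THEOREM 2: *For every large $k$ there is a $k\times2k$ integer matrix $A$, with at most 9 nonzero entries per column, all between $-1$ and $9$, such that $X=\{x\mid Ax=\mathbf 1,\ x\ge0\}$ is a polytope with the following property. For each fixed $d$, every randomized tree of degree $d$ which decides whether some minimizer of $c^\top x$ on $X$ has $x_1=0$, with probability at least $2/3$ for every $c$, has cost $\Omega(k\log k)$.*

*Proof:* Let $A=(A_1\ \ A_2)=9\,(I\ \ I)-H$. Every column sum is at least 1, so $X$ is bounded.

Choose one of the columns $j$ and $k+j$ for each $j$. The chosen columns form a matrix $9I-\hat H$, where $\hat H\ge0$ has column sums at most 8. This matrix has a nonnegative inverse. Hence every such choice supports a point of $X$, and $A_2$ is nonsingular.

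Let $v\ne0$ have a support $S$ with $|S|\le\delta_0k$. The vector $(I\ \ I)v$ has at most $|S|$ nonzero entries, whereas $Hv$ has more than $|S|$. Thus $Av\ne0$.

Put $r_j^+=e_j$ and $r_j^-=-A_1^\top A_2^{-\top}e_j$. The values of a nonzero form $h$ on this family make up the nonzero vector $(h,-A_2^{-1}A_1h)$ of $\ker A$. The family is therefore $\delta_0$-spread.

The cost vector $c=(\varphi(z),0)$ equals $(z^+,z^-)-A^\top A_2^{-\top}z^-$. It therefore has the same minimizers on $X$ as $(z^+,z^-)$. The minimum of the latter is 0, since one column of each pair has zero cost.

If $z_1>0$, every minimizer has $x_1=0$. If $z_1<0$, every minimizer has $x_{k+1}=0$, and the first equation gives $x_1\ge1/9$. Property 1 applies. □

*Remark:* A neural network with $t$ ReLU or rank-2 maxout units can be evaluated with $t$ linear tests. Some minimizer has $x_1=0$ exactly when $c$ and $c+e_1$ have the same optimal value. Hence every such network which computes the support function of this polytope exactly has $\Omega(k\log k)$ units, whatever its depth and weights. The polytope has at most $2k$ facets. This separates neural network complexity from extension complexity, two measures compared in [9], by a logarithmic factor.

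## 4. THE ALGORITHM SCALEPROJECT

We now let $A$ and $b$ be arbitrary. The algorithm discovers the largest primal and dual variables first. A round which settles $s$ indices uses only $O(s\log(n\kappa))$ tests, however many indices remain.

### 4.1. Proximity Properties

The first property is a standard bound of Hoffman type (*see* [6]).

PROPERTY 4: *Let $W$ be $L$ or $L^\perp$, and let $v\in e+W$. Then $v=g+u$, where $g\in W$, each $g_j$ lies between $0$ and $v_j$, and $\|u\|\le2\kappa n\|e\|$.*

*Proof:* Among the vectors $g\in W$ lying between $0$ and $v$, choose one which maximizes $\|g\|_1$, and put $u=v-g$. Every nonzero $h\in W$ then has an index $i$ with $h_i\neq0$ and $h_iu_i\le0$. Otherwise a small multiple of $h$ could be added to $g$.

By [15], the vector $u-e\in W$ is a sum of elementary vectors $h$ whose nonzero entries have the signs of the corresponding entries of $u-e$. Assign each of them to an index $i$ as above. At such an index $|u_i-e_i|\le|e_i|$, so the numbers $|h_i|$ assigned to $i$ sum to at most $|e_i|$. Since $\|h\|_\infty\le\kappa|h_i|$, we obtain $\|u-e\|_\infty\le\kappa\|e\|_1$. Hence $\|u\|\le(\kappa n+1)\|e\|$. □

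Let $P$ be the orthogonal projector on $L$. Fix $x^0\in X$ and put

$$q=P\bar x+(I-P)x^0.$$

This is an affine function of $\bar x$, and any solution $(x^*,w^*)$ of (1) satisfies $x^*-Pw^*=q$.

The algorithm maintains a partition $(J_+,J_0,U)$ of the indices. We call it *valid* if $x_j^*>0$ on $J_+$ and $x_j^*=0$ on $J_0$. A pair $(x,w)$ is *admissible* if:

- $Ax=\lambda b$ for some $\lambda>0$;
- $w_j=0$ on $J_+$, and $x_j=0$ on $J_0$;
- $x_j\ge0$, $w_j\ge0$ and $x_jw_j=0$ on $U$.

If the partition is valid, every positive multiple of $(x^*,w^*)$ is admissible.

Let $Q$ be the orthogonal projector on the orthogonal complement of the span of the vectors $e_j$ $(j\in J_+)$ and $Pe_j$ $(j\in J_0)$. The $2n$ vectors $Qe_j$ and $QPe_j$ have norm at most 1 and will be called *atoms*. For an admissible pair we put

$$\Psi(x,w)=Q(x-Pw)=\sum_{j\in U}\left(x_j\,Qe_j-w_j\,QPe_j\right).\tag{6}$$

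PROPERTY 5: *Let $K=8\kappa^2n^2$. Let $(x,w^\circ)$ and $(x',w')$ be admissible, with $\|\Psi(x,w^\circ)-\Psi(x',w')\|\le\eta$. Then there is a vector $w$ such that $(x,w)$ is admissible, $Pw=Pw^\circ$, and*

$$|x_j-x_j'|\le K\eta,\qquad|w_j-w_j'|\le K\eta\qquad\text{for all }j\in U.$$

*Proof:* By the definition of $Q$, we can alter $x'$ on $J_+$ and $w'$ on $J_0$ to obtain vectors $x''$ and $w''$ with

$$x-x''-P(w^\circ-w'')=e,\qquad\|e\|\le\eta.\tag{7}$$

Property 4 gives $x-x''=g+u$ with $g\in L$ and $\|u\|\le2\kappa n\eta$. For every $j$ we have $(x_j-x''_j)(w^\circ_j-w''_j)\le0$, and therefore $g^\top(w^\circ-w'')\le0$. Taking the scalar product of (7) with $g$, we get

$$\|g\|^2\le g^\top(x-x'')\le g^\top e.$$

So $\|g\|\le\eta$, which proves the bound on $x$. By (7), it also gives $\|P(w^\circ-w'')\|\le4\kappa n\eta$.

Now apply property 4 to $L^\perp$. We get $w^\circ-w''=g'+u'$ with $g'\in L^\perp$ and $\|u'\|\le K\eta$. Put $w=w''+u'=w^\circ-g'$. Both $w$ and $w''+g'$ lie coordinatewise between $w''$ and $w^\circ$. Both therefore vanish on $J_+$ and are nonnegative on $U$.

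Only complementarity remains to be checked. Since $w''^\top x'=0$, we have $g'^\top x'=(w''+g')^\top x'\ge0$. Let $Ax=\lambda b$ and $Ax'=\lambda'b$. Then $x-(\lambda/\lambda')x'\in L$, so $g'^\top x\ge0$ as well. It follows that

$$0\le\sum_{j\in U}w_jx_j=w^\top x=-g'^\top x\le0.\quad\square$$

If $g$ is uniform on the unit sphere of $R^n$, we have the elementary estimate

$$\Pr\left(|g^\top v|<\tau\|v\|\right)\le\tau\sqrt n.\tag{8}$$

The usual net argument [2] now gives a small set of measurements which determines any sparse combination of atoms.

PROPERTY 6: *For every partition and every $s\ge1$, there is a matrix $G_s$ with $8s$ rows of norm 1 such that $\|G_sv\|_\infty\ge\|v\|/(6n)$ for every linear combination $v$ of at most $2s$ atoms.*

*Proof:* Put $\tau=1/(3n)$. These combinations lie in at most $(2n)^{2s}$ subspaces of dimension at most $2s$. The unit sphere of each subspace has a $\tau/2$-net of at most $(5/\tau)^{2s}$ points. Choose the rows uniformly and independently. By (8), the probability that some net point $v$ has $\|G_sv\|_\infty<\tau$ is at most

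$$(2n)^{2s}(5/\tau)^{2s}(\tau\sqrt n)^{8s}=(10/27)^{2s}<1.$$

If no net point does, every unit vector $v$ of these subspaces has $\|G_sv\|_\infty\ge\tau/2$. □

### 4.2. The Algorithm

Put $N=32\kappa^2n^3$. Each vector $g$ below is a fresh uniform unit vector. During a round, $p$ is a normalized copy of $Qq$, which is accessed only through tests. The algorithm keeps a known vector $y$ and a known radius $\eta$, with the intention that $\|p-y\|\le\eta$.

PROCEDURE REFINE$(s)$

1. Set $\theta:=\eta/N^3$.
2. Find $\gamma$ with $\|G_sp-\gamma\|_\infty\le\theta$. For this, bisect $\lceil3\log N\rceil$ times the interval of radius $\eta$ around each coordinate of $G_sy$.
3. Choose a combination $y'$ of at most $s$ atoms with $\|G_sy'-\gamma\|_\infty\le2n\theta$. *If* there is none, *then* return failure.
4. Draw $g$. *If* $|g^\top(p-y')|>N\theta$, *then* return failure.
5. Set $y:=y'$ and $\eta:=\eta/N$, and return success.

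ALGORITHM SCALEPROJECT

Start with $J_+=J_0=\emptyset$ and $U=\{1,\dots,n\}$, and repeat the following round.

1. Draw $g$ and test the sign of $g^\top Qq$. *If* it is zero, *then* return $J_+$.
2. Set $\rho:=|g^\top Qq|$, $p:=Qq/\rho$, $y:=0$, $\eta:=N$ and $s:=1$.
3. Call REFINE$(s)$ until four consecutive calls have succeeded, doubling $s$ after each failure.
4. Choose an admissible pair $(x',w')$ with $\|\Psi(x',w')-y\|\le\eta$.
5. Move to $J_+$ each $j\in U$ with $x'_j>2K\eta$, and move to $J_0$ each $j\in U$ with $w_j'>2K\eta$.

Once the sign in step 1 is known, $\rho$ is an affine function of $\bar x$. Comparing a linear form in $p$ with a constant is then one linear test on $\bar x$. All the choices depend only on $A$, $b$ and the outcomes of earlier tests. The algorithm is therefore a randomized linear tree.

We stop it with an arbitrary answer if step 4 is impossible, or if it exceeds the number of tests established below.

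THEOREM 3: *Algorithm SCALEPROJECT makes $O(n\log(n\kappa))$ linear tests, and for every $\bar x$ it returns the support of $x^*$ with probability at least $7/8$.*

*Proof:* Each $g$ is applied to a vector $v$ which is determined before $g$ is drawn. Call the draw *good* if $|g^\top v|\ge\|v\|/N$. Assume for now that all draws are good, and consider a round which starts from a valid partition.

*Stopping.* If step 1 returns, then $Qq=0$. The pairs $(x^*,w^*)$ and $(2x^*,2w^*)$ then have the same image under $\Psi$. Property 5 with $\eta=0$ shows that $x^*$ vanishes on $U$, so the answer is correct.

Otherwise $1\le\|p\|\le N$. A successful call gives $\|p-y'\|\le N^2\theta=\eta/N$. Hence $\|p-y\|\le\eta$ throughout the round.

*A failure means that many variables are large.* Put $x=x^*/\rho$. Consider the vectors $w$ for which $(x,w)$ is admissible and $\Psi(x,w)=p$. One of them is $w^*/\rho$. Let $\nu(\theta)$ be the minimum, over these vectors, of

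$$\left|\{j\in U\mid\max(x_j,w_j)>\theta\}\right|.$$

The function $\nu$ is nonincreasing. By (6) and $\|p\|\ge1$, we have $\nu(\theta)\ge1$ for $\theta<1/n$.

Suppose that $\nu(\theta)\le s$ in a call of REFINE$(s)$. Keeping only the large terms of (6), we get a combination $y^\circ$ of at most $s$ atoms with $\|p-y^\circ\|\le n\theta$. This vector is a possible choice for $y'$. Whichever $y'$ is chosen, $\|G_s(y'-y^\circ)\|_\infty\le4n\theta$, and property 6 gives

$$\|p-y'\|\le n\theta+24n^2\theta\le N\theta.$$

So the call succeeds. A failure thus implies $\nu(\theta)>s$. In particular no call with $s\ge n$ fails, and step 3 ends.

*Progress.* Let $s$ and $\eta$ now denote their values at the end of step 3. If $s=1$, then $N\eta=N^{-2}<1/n$. If $s>1$, the last failure occurred with parameter $s/2$ and radius $N^4\eta$, that is, with $\theta=N\eta$. In both cases

$$\nu(N\eta)>s/2.\tag{9}$$

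Step 4 is possible, since $(x,w^*/\rho)$ is a candidate. The pair chosen satisfies $\|\Psi(x',w')-p\|\le2\eta$. By property 5, some admissible pair $(x,w)$ with $\Psi(x,w)=p$ differs from $(x',w')$ by at most $2K\eta$ in each coordinate of $U$.

An index moved to $J_+$ therefore has $x_j>0$. An index moved to $J_0$ has $w_j>0$, and so $x_j=0$. The partition remains valid.

Moreover, every $j\in U$ with $\max(x_j,w_j)>4K\eta$ is moved. Since $4K\le N$, inequality (9) shows that more than $s/2$ indices leave $U$.

*Cost and error.* The round makes at most four calls with each of the parameters $1,2,4,\dots,s$. It thus uses $O(s\log N)$ tests and at most $4s+1$ draws. The final values of $s$ in all rounds sum to less than $2n$. In total there are $O(n\log N)$ tests and at most $10n$ draws.

By (8), the probability that one of the first $10n$ draws is not good is at most $10n^{3/2}/N\le1/8$. □

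The error can be removed by a second run, which supplies a certificate. We may assume that $A$ has full row rank.

THEOREM 4: *For fixed $A$ and $b$ with $X\neq\emptyset$, there are randomized linear trees which never err, make $O(n\log(n\kappa))$ expected tests, and compute respectively:*

(i) *an optimal basis for $\min\{c^\top x\mid x\in X\}$, for every $c$ such that the minimum is finite;*

(ii) *the projection on $X$ of every $\bar x$.*

*Proof:* (i) Put $b'=b+A(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^\top$, and let $X'$ be the corresponding polyhedron. For a small fixed $\varepsilon>0$, the set $X'$ is nonempty, its vertices are nondegenerate, and every basis feasible for $b'$ is feasible for $b$. Since $X$ and $X'$ have the same recession cone, the minimum over $X'$ is finite.

For all large $t$, the projection of $-tc$ on $X'$ is the minimizer of least norm [12]. Run SCALEPROJECT for $X'$ on the input $-tc$, and answer each test by its sign as $t\to\infty$. Each answer takes one linear test on $c$. Since the depth is bounded, theorem 3 passes to the limit. With probability at least $7/8$, we obtain the support of a minimizer.

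Choose a vertex of $X'$ whose support lies in the set returned. If the run was correct, such a vertex exists, and it is optimal by complementary slackness. As it is nondegenerate, the reduced cost vector $w$ of its basis is nonnegative.

The vector $w$ is linear in $c$, so $n$ tests check that $w\ge0$. If the check succeeds, the basis is also optimal for $b$. Otherwise, or if no vertex is available, we start again.

(ii) Run SCALEPROJECT for $X$. Let $x$ be the projection of $\bar x$ on the affine space determined by the set returned, as in section 2.1; if this space is empty, start again. Make one attempt of the procedure in (i) with $c=x-\bar x$, which is affine in $\bar x$. Let $w$ be the resulting reduced cost vector, if there is one.

We have $Ax=b$ and $x-\bar x-w\in L^\perp$ by construction. The signs of the $2n$ entries of $x$ and $w$ then tell us whether (1) holds. We accept if it does, and otherwise we start again.

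Both runs are correct with probability at least $3/4$. In that case $x=x^*$ minimizes the linear cost $c$ over $X$, and $w$ is an optimal dual slack. The two vectors are complementary, so we accept. The expected number of attempts is therefore at most $4/3$. □

Theorems 1 and 4 give the announced result.

COROLLARY: *For each fixed degree $d$, the randomized decision tree complexity of projection on a fixed network polyhedron with $n$ arcs is $\Theta(n\log n)$ in the worst case over networks. The same holds for totally unimodular systems with $n$ variables. Both statements hold with zero error and with error $1/3$.*

*Remark:* Theorem 4 (i) applies to the assignment problem, and to minimum cost flow with fixed supplies and capacities. On a fixed graph with $n$ arcs and arbitrary real costs, they can be solved with $O(n\log n)$ expected linear tests, whenever the optimum is finite.

## 5. CONCLUSIONS

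The linear bound of [11] cannot be extended to general networks by any method whose branchings are polynomial tests of bounded degree in $\bar x$. For randomized trees, the loss in the worst case is exactly a factor of order $\log n$.

The lower bounds do not cover tests of unbounded degree, such as those of interior point methods, or operations on the bits of the input. The upper bound does not count the work needed to choose and evaluate the tests.

We leave open whether $O(n\log n)$ tests suffice deterministically, whether the dependence on $\kappa$ can be removed, and whether $\Omega(n\log n)$ tests are necessary for linear costs on a network.
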